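\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\amp}{\mathcal{E}_{\mathrm{AMP}}}

\begin{document}

\title{A Hard Phase in Linear Systems with Gaussian Matrices\\ and a Fixed Signal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an i.i.d.\ signal from Gaussian linear measurements when the signal distribution, the signal-to-noise ratio and the aspect ratio stay fixed as the dimension grows. In this regime, approximate message passing (AMP) is conjectured to be the best efficient estimator, even when it is far from Bayes optimal. We reduce the problem of learning sparse parities with noise to the problem of improving on AMP. Assuming that sparse parities are hard, for every exponent $C$ we obtain an explicit system in which no estimator running in time $K^C$ beats AMP, although the optimal error is smaller by an arbitrarily large factor. Under the same assumption over larger alphabets, we construct a single signal distribution whose optimal error vanishes with the noise, while every polynomial running time has a positive error floor that does not depend on the noise level.
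\end{abstract}

\section{Introduction}

Many receivers use only one number about the signal and the noise, namely the signal-to-noise ratio (SNR). Consider the observation
\begin{equation}\label{eq:model}
\bb y=\bb W\bb x+\bb n,
\end{equation}
where $\bb W\in\R^{M\times K}$ is a known Gaussian matrix, $\bb x$ has i.i.d.\ zero-mean entries with law $P_X$, and $\bb n$ is white noise. The linear minimum mean-squared error (LMMSE) estimator is the ridge estimator
\begin{equation}\label{eq:ridge}
(\bb W^T\bb W+\lambda\bb I)^{-1}\bb W^T\bb y,\qquad \lambda=1/\mathrm{SNR}.
\end{equation}
Suliman, Alrashdi, Ballal and Al-Naffouri \cite{src} estimate the SNR from the optimal ridge cost without knowing $P_X$; see also \cite{dicker}. This makes \eqref{eq:ridge} a distribution-free receiver. We ask how much better a receiver can do if it knows $P_X$.

Without limits on computation the answer is known. The optimal error is given by the replica formula \cite{tanaka,rp,bmdk}, and its behavior at low noise is governed by the information dimension of $P_X$ \cite{wv}. The best known efficient method for a general $P_X$ is approximate message passing (AMP) \cite{dmm,bm}. Its error can be much larger than the optimal one, and it is conjectured that no efficient algorithm does better in this \emph{hard phase} \cite{kmssz,zk}. Spatially coupled matrices were introduced into compressed sensing to avoid this obstacle \cite{kmssz,djm}.

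The evidence for the conjecture concerns restricted classes of algorithms, such as first-order methods \cite{cmw}, convex penalties \cite{cm}, and low-degree polynomials in related Gaussian models \cite{zli,fjsw}. There is also a statistical query lower bound for regression with discrete Gaussian errors \cite{dgklp}. Reductions apply to all algorithms, but those from planted clique \cite{bb} and from lattice problems \cite{brst,gvv} produce other models, with a sparsity or a resolution that changes with the dimension. A lattice reduction for MIMO decoding with growing constellations was proposed in \cite{dg} and has been challenged in \cite{ss,yli}.

In this paper we derive a hard phase for \eqref{eq:model} from the hardness of learning sparse parities with noise. The law $P_X$, the SNR and the limiting ratio $M/K$ are all independent of $K$. To our knowledge, this is the first reduction from a standard discrete problem to this regime. It gives the AMP error exactly. For our distributions that error is close to the LMMSE error, so knowledge of $P_X$ is very valuable to an unrestricted receiver and almost worthless to a time-limited one.

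Sparse parities were embedded in Gaussian space in \cite{kk}, and uniform phases were lifted to wide Gaussians in \cite{gvv}. The latter lift is accurate in total variation only when the width grows like $\sqrt{\log K}$ or faster. At a fixed width, it leaves a constant discrepancy in every coordinate. A fixed non-Gaussian $P_X$ also leaves a visible trace in $\bb W^T\bb y$, which a reduction has to reproduce. We deal with the second difficulty by planting an AMP fixed point, an idea related to the Kac--Rice computations in \cite{fmm,huang}. We deal with the first by constructing a channel that satisfies one conditional mean identity exactly. The remaining discrepancies then disappear inside a random subspace, by a second moment calculation of the type used for hidden-direction models in \cite{dks}.

Section~\ref{sec:main} states the results and the reduction. Section~\ref{sec:proof} proves that the reduction is correct, and Section~\ref{sec:scen} applies it to four signal distributions.

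\emph{Notations}---Vectors and matrices are in boldface. The standard Gaussian density is $\phi$, and $\ii=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean, spectral or Gaussian $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. A standard Gaussian matrix has i.i.d.\ $\N(0,1)$ entries. The symbol $A$ is an absolute constant and $A_k$ depends only on $k$; both may change from line to line. Constants in $O(\cdot)$ and $\asymp$ may depend on everything except $K$, unless stated otherwise. The abbreviation w.h.p.\ means with probability tending to one.

\section{The Reduction and the Main Results}\label{sec:main}

\begin{assumption}\label{A1}\normalfont
We let $K\to\infty$ with $M=\lfloor\alpha K\rfloor$ and $\alpha\in(0,1)$ fixed, and put $\delta=1-\alpha$ and $d=K-M$. The entries of $\bb W$, $\bb x$ and $\bb n$ are independent with laws $\N(0,1/K)$, $P_X$ and $\N(0,\sigma^2)$. Neither $P_X$ nor $\sigma$ depends on $K$, and the estimator knows both.
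\end{assumption}

The \emph{error} of an estimator is $\|\hat{\bb x}-\bb x\|^2/K$. A level $\mathcal E$ is \emph{attainable} if some estimator, of any complexity, has error at most $\mathcal E$ w.h.p. It is \emph{$(C,\varepsilon)$-hard} if every estimator that runs in time $O(K^C)$ satisfies
\[
\limsup_{K\to\infty}\PP\big(\|\hat{\bb x}-\bb x\|^2/K\le\mathcal E\big)\le\varepsilon .
\]
Algorithms may be randomized and nonuniform, and $C\ge1$.

The sparse parity problem $\mathrm{SP}(k,q,\nu)$ has a uniformly random secret $s\in\{1,\dots,n\}^k$. A sample consists of a uniform array $(z_{j,t})\in\Z_q^{k\times n}$ and a label. With probability $1-\nu$ the label is $\sum_j z_{j,s_j}$, and otherwise it is uniform. The task is to find $s$ from independent samples.

\begin{assumption}\label{A2}\normalfont
For every $C$ there is $k\ge2$ such that every algorithm running in time $O(n^C)$ solves $\mathrm{SP}(k,2,1/2)$ with probability $o(1)$.
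\end{assumption}

\begin{assumption}\label{A3}\normalfont
For every $C$ there is $k\ge2$ such that the same conclusion holds for $\mathrm{SP}(k,q,\nu)$, for all fixed primes $q$ and all fixed $\nu\in(0,1)$.
\end{assumption}

\begin{remark}\normalfont(On the Assumptions)
\begin{itemize}
\item The usual problem has an unknown $k$-subset of the variables. It reduces to the form above by a random partition into $k$ blocks, which separates the relevant variables with constant probability.
\item Assumption~\ref{A2} is a weak form of the standard conjecture that noisy $k$-sparse parities require time $n^{\Omega(k)}$. See \cite{fgkp,kk} for the role of this problem and \cite{grv,valiant} for algorithms. Assumption~\ref{A3} is the stronger version that covers every fixed prime alphabet and noise rate. We use only $O(n)$ samples.
\end{itemize}
\end{remark}

Let $\mathrm{mmse}(\tau)$ be the Bayes mean-squared error for estimating $x\sim P_X$ from
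\begin{equation}\label{eq:scalar}
r=x+\tau G,\qquad G\sim\N(0,1).
\end{equation}
Let $\tau$ be the largest solution of $\mathrm{mmse}(\tau)=\alpha\tau^2$, and put $\amp=\alpha\tau^2$. When $\sigma=0$, state evolution \cite{bm} shows that AMP reaches any level above $\amp$ in $O(K^2)$ operations, for the distributions in the next theorem. The theorem itself is unconditional.

\begin{theorem}\label{th1}
For every $k\ge2$ there is a constant $L_k$ with the following property. Let $\alpha,\varepsilon\in(0,1)$, and let $h$ be a smooth, even, positive, $2\pi$-periodic function with average one. Suppose that
\begin{equation}\label{eq:omega}
\Lambda\ge\max\Big\{\frac1\alpha,\frac1\delta,\frac1\varepsilon,\frac1{\min h}\Big\},\qquad
\omega^2\ge\frac{L_k\log\Lambda}{\delta}.
\end{equation}
Let $P_X$ have density $p(x)\propto\phi(x)h(\omega x)$, and let $\sigma=0$. Then $|\amp/\delta-1|\le\varepsilon$, and there are a prime $q$ and $\nu\in(0,1)$ for which the following holds.

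Suppose that an estimator runs in time $O(K^C)$ and, for some $\kappa>0$ and infinitely many $K$, has error at most $\amp-\kappa$ with probability at least $\varepsilon$. Then, along these $K$, the problem $\mathrm{SP}(k,q,\nu)$ with $n=\lfloor d/(2k)\rfloor$ can be solved from $K$ samples in time $O(K^{AC})$, with probability bounded away from zero.

If $h(t)=1+8^{-k-1}\cos t$, one can take $q=2$ and $\nu=1/2$.
\end{theorem}

The exponent $AC$ does not depend on $k$. Thus, under the relevant assumption and for a suitable $k=k(C)$, every level below $\amp$ is $(C,\varepsilon)$-hard. Section~\ref{sec:scen} gives examples in which far smaller levels are attainable. It also shows that one distribution can serve for all exponents.

\begin{theorem}\label{th2}
Suppose that Assumption~\ref{A3} holds. For every $\alpha_0\in(0,1)$ there is a symmetric law $P_X$ of finite variance with the following properties for all $\alpha\in(\alpha_0,1)$.
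\begin{enumerate}
\item Every positive level is attainable once $\sigma$ is small enough.
\item For every $C$ and $\varepsilon>0$ there is a positive level that is $(C,\varepsilon)$-hard for all $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont(On the Theorems)
The law in Theorem~\ref{th1} and the error floor in Theorem~\ref{th2} depend on $C$. The results carry over to the left-correlated matrices $\bm\Psi^{1/2}\bb W$ of \cite{src} when the eigenvalues of $\bm\Psi$ are bounded above and away from zero. To pass between the models, multiply by $\bm\Psi^{\pm1/2}$ and add Gaussian noise to restore whiteness. This changes $\sigma$ by a constant factor.
\end{remark}

We now describe the reduction. For the channel \eqref{eq:scalar}, define
\[
m=\E[x\mid r],\qquad g=r-m,\qquad w=x-m .
\]
The reduction knows the vector $\bb m$, which plays the role of the AMP estimate. The secret is hidden in the residual $\bb w$. Put $c=(5k)^{-1/2}$.

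\medskip
\noindent\textbf{Algorithm 1: Solving sparse parity with an estimator.}
\begin{enumerate}
\item For $i=1,\dots,K$, draw $r_i$ from \eqref{eq:scalar} and compute $m_i$ and $g_i$. Apply Lemma~\ref{lem:row} to $r_i$ and the $i$-th sample. This gives a number $\zeta_i$ and row $i$ of a matrix $\bb A\in\R^{K\times kn}$. Some rows are declared \emph{inactive} and are zero. Abort if there are more than $d/8$ of them.
\item Draw a standard Gaussian $K\times(d-k-1)$ matrix $\bb G$. Multiply it on the right by an orthogonal matrix, depending only on its inactive rows, so that its first $k(n-1)$ columns vanish on those rows. Delete these columns to obtain $\bb G'$.
\item Let $V$ be the orthogonal projection onto $\bb g^\perp$ of the column span of $[\bm\zeta,\bb A,\bb G']$. Abort unless $\dim V=d$.
\item Draw $\bb W$ conditionally on $\ker\bb W=V$. To do so, apply to a fresh Gaussian matrix a uniformly random orthogonal map that takes its kernel to $V$.
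\item Run the estimator on $(\bb W,\bb W\bb m)$, and set $\bb e=(\hat{\bb x}-\bb m)/\|\hat{\bb x}-\bb m\|$.
\item From each of the $k$ blocks of $\bb A$, output the index of a random column whose inner product with $\bb e$ is at least $\frac c2\sqrt{\kappa K}$.
\end{enumerate}

\section{Proof of Theorem~\ref{th1}}\label{sec:proof}

Call a quantity \emph{small} if its absolute value is at most $\Lambda^{-b}$, where $b$ depends only on $k$ and $L_k$ and tends to infinity with $L_k$. Since $\Lambda\ge2$, smallness survives multiplication by $A_k$ or by a fixed power of $\Lambda$. We take $L_k$ large enough for the finitely many uses of this convention.

\subsection{The Scalar Channel}

Write $h(t)=\sum_l h_le^{\ii lt}$. Then $h_0=1$, $|h_l|\le1$ and $\sum_l|h_l|<\infty$. For now, let $\tau$ be any value for which $v=\tau^2/(1+\tau^2)\ge\delta/2$. Given $r$, we have $x=(1-v)r+\sqrt v\,u$, where $u$ has density $\phi(u)f(u)$ with
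\[
f(u)=\frac{h(\Omega u+\varphi)}{Z(r)},\qquad \Omega=\omega\sqrt v,\qquad\varphi=\omega(1-v)r .
\]
By \eqref{eq:omega}, $\Omega^2\ge\frac12L_k\log\Lambda$. Integrating the Fourier series term by term shows that $Z(r)$ and the first four conditional moments of $u$ differ by small amounts from their values for $h=1$, uniformly in $r$. In particular, $\mu=\E[u\mid r]$ is small. Likewise, $\E x^2-1$ is small, and the density of $r$ has small relative error from that of $\N(0,1+\tau^2)$. The function $f$ has average $1/Z(r)$ over each period, and the period is less than one. Hence
\begin{equation}\label{eq:tail}
\E[e^{u^2/4}\mid r]\le A .
\end{equation}

It follows that $\mathrm{mmse}(\tau)/\tau^2=(1-v)(1+\text{small})$. By continuity, the largest fixed point has $v=\delta+\text{small}$. We fix this $\tau$ from now on, and note that $\amp/\delta-1$ is small.

We have $dm/dr=\mathrm{var}(x\mid r)/\tau^2=\alpha+\text{small}$. Thus $g$ is an increasing bijective function of $r$, and $m=\psi(g)$, where
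\begin{equation}\label{eq:psi}
\psi'(g)=\frac\alpha\delta+\text{small},\qquad \psi(g)=\frac{1-v}{v}\,g+\frac{\mu}{\sqrt v}.
\end{equation}
Finally, $r-x=g-w$ gives
\begin{equation}\label{eq:mom}
\E[w\mid r]=0,\qquad \E w^2=\alpha\tau^2,\qquad \E g^2=\delta\tau^2 .
\end{equation}

\subsection{Planting the Fixed Point}

Let $\PP$ denote the true noiseless model, and let $V=\ker\bb W$. There is a unique decomposition
\begin{equation}\label{eq:dec}
\bb x=\psi(\bb g)+\bb w,\qquad \bb g\in V^\perp,\quad\bb w\in V,
\end{equation}
where $\psi$ acts entrywise. Indeed, the projection of $\psi(\bb g)$ onto $V^\perp$ is the gradient of a smooth strongly convex function on $V^\perp$, and so is a diffeomorphism. Note that $\bb y=\bb W\psi(\bb g)$.

Let $\QQ$ denote the law under which the pairs $(g_i,w_i)$ are i.i.d.\ from the scalar channel. Under $\QQ$, let $\tilde{\bb w}$ be the projection of $\bb w$ onto $\bb g^\perp$. For orthogonal vectors $\bb g,\bb w$, let $\mathcal U_{\bb g,\bb w}$ be the uniform law on the $d$-dimensional subspaces of $\bb g^\perp$ that contain $\bb w$.

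\begin{lemma}\label{lem:plant}
(a) Under $\PP$, the law of $V$ given $(\bb g,\bb w)$ is at small total variation distance from $\mathcal U_{\bb g,\bb w}$.

(b) Along any subsequence, $\QQ((\bb g,\tilde{\bb w})\in\mathcal S_K)\to0$ implies $\PP((\bb g,\bb w)\in\mathcal S_K)\to0$.
\end{lemma}

\begin{proof}
Put $D_i=\psi'(g_i)$ and $\bb D=\mathrm{diag}(D_i)$. The Jacobian of \eqref{eq:dec} is $\mathcal J=\det(\bb U^T\bb D\bb U)$, where $\bb U$ is an orthonormal basis of $V^\perp$. Let $s_j(t)$ be the area of the sphere of radius $t$ in $\R^j$. The joint law of $(\bb g,\bb w,V)$ under $\PP$ is
\begin{equation}\label{eq:joint}
\mathcal J\prod_ip(\psi(g_i)+w_i)\;
\frac{s_M(\|\bb g\|)\,s_d(\|\bb w\|)}{s_K(\|\bb g\|)\,s_{K-1}(\|\bb w\|)}\;
d\bb g\;d_{\bb g^\perp}\bb w\;\mathcal U_{\bb g,\bb w}(dV).
\end{equation}
The ratio of areas converts the measure $dV\,d_{V^\perp}\bb g\,d_V\bb w$ into the displayed order of integration. To verify it, note that both measures are rotation invariant and give the same measure to the two norms, and that the orthogonal group acts transitively on triples with given norms.

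(a) The conditional density of $V$ is proportional to $\mathcal J$. Write $\bb D=(\alpha/\delta)(\bb I+\bb E)$, where $\|\bb E\|$ is small. The gradient of $\log\det(\bb I+\bb U^T\bb E\bb U)$ in $\bb U$ has Frobenius norm at most $4\|\bb E\|\sqrt K$. An $L$-Lipschitz function $F$ on $SO(j)$ satisfies $\E e^{F-\E F}\le e^{AL^2/j}$ \cite{meckes}. Applying this to the rotations that fix $\bb g$ and $\bb w$ gives $\E\mathcal J^2/(\E\mathcal J)^2\le e^{A\|\bb E\|^2}$ under $\mathcal U_{\bb g,\bb w}$. This proves (a).

(b) Define
\[
\bb S=\Big(\frac{\|\bb g\|^2/\tau^2-d}{\sqrt{2d}},\ \frac{\|\bb w\|^2/\tau^2-M}{\sqrt{2M}}\Big),
\qquad \mathcal T=\{\|\bb S\|\le\varepsilon_1\sqrt K\},
\]
where $\varepsilon_1=1/(A\Lambda^2)$ with $A$ large. By \eqref{eq:psi} and \eqref{eq:dec}, the vectors $(1-v)\bb g/v$ and $\bb w$ are within a small multiple of $\sqrt K$ of the projections of $\bb x$ onto $V^\perp$ and $V$. The squared norms of these projections, divided by $K$, converge to $\alpha\E x^2$ and $\delta\E x^2$. Hence $\PP(\mathcal T)\to1$, and we work on $\mathcal T$.

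We first average $\mathcal J$. For an unconstrained uniform subspace, the Cauchy--Binet formula gives $\E\mathcal J=e_M(\bb D)/\binom KM$, where $e_M$ is the elementary symmetric polynomial. The ratio $e_M(\bb D)/\prod_i(1+D_i)$ is a point probability for a sum of $K$ independent Bernoulli variables whose parameters are bounded away from $0$ and $1$. It is therefore $O(K^{-1/2})$, and
\begin{equation}\label{eq:EJ}
\E\mathcal J=O(1)\,\frac{M^Md^d}{K^K}\prod_i(1+D_i).
\end{equation}
The same bound holds under $\mathcal U_{\bb g,\bb w}$. To see this, pick uniform unit vectors in the unconstrained subspace and its complement. Move them to the prescribed directions by an orthogonal map that fixes a subspace of codimension four. This produces the constrained law and changes $\mathcal J$ by at most a factor $(\max D_i/\min D_i)^4$.

The density of $\QQ$ on $\R^{2K}$ is
\[
p_\QQ(\bb g,\bb w)=(2\pi\tau^2)^{-K/2}e^{-\|\bb g-\bb w\|^2/(2\tau^2)}\prod_ip(\psi(g_i)+w_i)(1+D_i).
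\]
Stirling's formula gives $s_j(t)\asymp(2\pi et^2/j)^{j/2}$ when $j\asymp t^2\asymp K$. By \eqref{eq:joint} and \eqref{eq:EJ}, the $\PP$-density of $(\bb g,\bb w)$ with respect to $d\bb g\,d_{\bb g^\perp}\bb w$ is thus at most $O(1)\,\Xi\,p_\QQ$, where
\[
\Xi=\exp\Big\{\frac d2\,I\Big(\frac{\|\bb g\|^2}{d\tau^2}\Big)+\frac M2\,I\Big(\frac{\|\bb w\|^2}{M\tau^2}\Big)\Big\},
\qquad I(t)=t-1-\log t .
\]
The Hessian of $\log p_\QQ$ in $\bb w$ has norm $O(1)$, because $h$ is smooth and positive. Pairing $t$ with $-t$ gives
\[
p_\QQ(\bb g,\bb w)\le O(1)\int_{-1}^1p_\QQ(\bb g,\bb w+t\bb g/\|\bb g\|)\,dt .
\]
Consequently,
\begin{equation}\label{eq:contig}
\PP(\mathcal S_K\cap\mathcal T)\le O(1)\,
\E_\QQ\big[\Xi(\bb g,\tilde{\bb w});\ (\bb g,\tilde{\bb w})\in\mathcal S_K\cap\mathcal T,\ \|\bb w-\tilde{\bb w}\|\le1\big].
\end{equation}

It remains to show that the integrand is uniformly integrable. By \eqref{eq:mom}, under $\QQ$ the vector $\bb S$ is a normalized sum of centered i.i.d.\ vectors, apart from the negligible effect of rounding $\alpha K$. Their covariance is within a small distance of $\mathrm{diag}(\delta,\alpha)\preceq(1-1/\Lambda)\bb I$. By \eqref{eq:tail} and the bound on the density of $r$, they have an exponential moment with absolute constants. Their log moment generating function is therefore at most $\frac12(1-\frac1{2\Lambda})\|\bm\theta\|^2$ for $\|\bm\theta\|\le1/(A\Lambda)$. Chernoff's bound over a finite net of directions yields
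\[
\QQ(\|\bb S\|\ge t)=O\big(e^{-(1+\frac1{3\Lambda})t^2/2}\big),\qquad t\le2\varepsilon_1\sqrt K .
\]
On $\mathcal T$, Taylor's formula gives $\Xi\le e^{(1+\frac1{4\Lambda})\|\bb S\|^2/2}$. On the event in \eqref{eq:contig}, replacing $\tilde{\bb w}$ by $\bb w$ changes $\|\bb S\|^2$ by $O(1)$. These bounds prove uniform integrability, and hence (b).
\end{proof}

\subsection{Turning One Sample into One Row}

Let $a_0,\dots,a_k$ be independent standard Gaussians. Put $c_0=\sqrt{4/5}$ and $\bb c=(c_0,c,\dots,c)$, which is a unit vector. In this subsection, expectations refer to these variables unless stated otherwise, and
\[
u=c_0a_0+c\sum_{j\ge1}a_j,\qquad \bar a=\frac1k\sum_{j\ge1}a_j,\qquad \Mo F=\E[\bar aF\mid u].
\]
For $\bm\theta\in\R^{k+1}$, define
\[
E_{\bm\theta}=\prod_{j\ge0}e^{\ii\theta_ja_j},\qquad
E_{\bm\theta}^\circ=e^{\ii\theta_0a_0}\prod_{j\ge1}\big(e^{\ii\theta_ja_j}-e^{-\theta_j^2/2}\big),
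\]
and extend the operation $\circ$ linearly. For a series in the functions $E_{\bm\theta}$, or in the functions $e^{\ii\xi u}$ and $ue^{\ii\xi u}$, let $\|\cdot\|_1$ be the sum of the absolute coefficients.

Call $F$ \emph{admissible of weight $\beta$} if it is the real part of an integral of the functions $E^\circ_{\bm\theta}$ and $e^{\ii ta_0}$ against a complex measure of total variation at most $\beta$. Such a function satisfies $|F|\le2^k\beta$. Since $k\ge2$, it also satisfies $\E\Mo F=0$.

With $\xi=\bm\theta^T\bb c$ and $\bm\theta'=\bm\theta-\xi\bb c$, Gaussian conditioning gives
\begin{equation}\label{eq:M}
\Mo E_{\bm\theta}=\Big(cu+\frac\ii k\sum_{j\ge1}\theta_j'\Big)e^{\ii\xi u}e^{-\|\bm\theta'\|^2/2}.
\end{equation}
In particular, $\|\Mo F\|_1\le2\|F\|_1$. Let $T$ be the multiple of $\sin(c_0a_1-ca_0)$ for which $\E[\bar aT]=1$. It is centered and independent of $u$, and $\|T\|_1\le A_k$. For every bounded function $F$ of $u$ alone, we therefore have
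\begin{equation}\label{eq:T}
\Mo F=cuF,\qquad \Mo(TF)=F .
\end{equation}

\begin{lemma}\label{lem:inv}
Let $R=\sum_\xi(\beta_\xi+\beta_\xi'u)e^{\ii\xi u}$ be real, with $\|R\|_1<\infty$ and $\E R=0$. Then $R=\Mo F$ for an admissible $F$ of weight $A_k\|R\|_1$.
\end{lemma}

\begin{proof}
It suffices to match $R$ up to an additive constant, since taking expectations then shows that the constant vanishes. We treat each term separately and take real parts at the end.

For a high frequency $\xi$, \eqref{eq:T} writes $e^{\ii\xi u}$ or $ue^{\ii\xi u}$ as $\Mo F$, with $F=Te^{\ii\xi u}$ or $F=e^{\ii\xi u}/c$. This $F$ is a combination of at most two functions $E_{\bm\theta}$, with $|\theta_j|\ge c|\xi|-1$ for all $j\ge1$. Hence
\begin{equation}\label{eq:circ}
\|F-F^\circ\|_1\le A_ke^{-(c|\xi|-1)^2/2}.
\end{equation}
Choose $\xi_0=\xi_0(k)$ so that, for $|\xi|\ge\xi_0$, the remainder $\Mo(F-F^\circ)$ has norm at most $2^{-k-2}$. This remainder has at most $2^{k+2}$ terms, and $F^\circ$ has weight $A_k$.

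For $|\xi|<\xi_0$, put $S_\xi=(u-\ii\xi)e^{\ii\xi u}$. Equation \eqref{eq:M} gives $\Mo e^{\ii\xi a_0/c_0}=ce^{-\xi^2/8}S_\xi$. Moreover,
\[
e^{\ii\xi u}=e^{-\xi^2/2}\Big(1+\ii\int_0^\xi e^{t^2/2}S_t\,dt\Big),\qquad
ue^{\ii\xi u}=S_\xi+\ii\xi e^{\ii\xi u}.
\]
Thus these terms are matched exactly, up to constants, with weight $A_k$.

One round therefore costs weight $A_k\|R\|_1$ and leaves a remainder of norm at most $2^{-k-2}\|R\|_1$. Iterate and sum the geometric series.
\end{proof}

The next lemma is the main step. The exact identity for the mean in (c) is what allows $\omega$ to remain fixed.

\begin{lemma}\label{lem:row}
For suitable $q,\nu$ and a small $\eta\ge\sup_r|\mu|$, there is a randomized procedure, independent of the secret, that maps $r$ and one sample to a flag, a number $\zeta$ and an array $(a_{j,t})$ with the following properties. Put $\bb a=(a_{j,s_j})_{j=1}^k$ and $w=\zeta+c\sqrt v\,\bb 1^T\bb a$.

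(a) Given $r$, the variable $w$ has the same law as $x-m$.

(b) If the flag is inactive, the array is zero. If it is active, the entries with $t\ne s_j$ are i.i.d.\ $\N(0,1)$ and independent of $(r,\zeta,\bb a)$.

(c) Given $(r,w)$, the mean of $\bb a$ is exactly $(1-\eta)c\,(w/\sqrt v)\bb 1$. The flag is inactive with conditional probability at most $2\eta$. The active part of the conditional law of $\bb a$ is bounded above by the measure $\N(cu\bb 1,\bm\Sigma)$, where $u=\mu+w/\sqrt v$ and $\bm\Sigma=\bb I-c^2\bb 1\bb 1^T$.
\end{lemma}

\begin{proof}
Subtract the label from every entry of the first block, and put $\rho=1-\nu$; we will have $\rho\ge1/2$. The irrelevant entries remain uniform and independent of all other entries. The relevant entries satisfy
\begin{equation}\label{eq:char}
\E\exp\Big(-\frac{2\pi\ii}q\sum_jl_jz_{j,s_j}\Big)=
\begin{cases}1,&l_1\equiv\dots\equiv l_k\equiv0,\\ \rho,&l_1\equiv\dots\equiv l_k\not\equiv0,\\0,&\text{otherwise},\end{cases}
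\end{equation}
with congruences modulo $q$.

Call $H\ge0$ \emph{realizable} if one sample can be mapped, without knowing $s$, to $a_0$ and an array whose joint density with respect to the standard Gaussian measure is proportional to $H(a_0,a_{1,s_1},\dots,a_{k,s_k})$. By mixing procedures, positive combinations and integrals of realizable functions are realizable. Permuting $a_1,\dots,a_k$ also preserves realizability.

\emph{Step 1: weak perturbations.} Let $F_0,\dots,F_k$ be real functions bounded by one, with $\E F_j(a_j)=0$ for $j\ge1$. Draw $a_0$ from $\phi$. Then draw each $a_{j,t}$ independently from the density
\[
\phi(a)\big[1+\cos(2\pi z_{j,t}/q)F_j(a)\big],
\]
with $F_1$ multiplied by $F_0(a_0)$. By \eqref{eq:char}, this realizes $1+\rho'\prod_{j\ge0}F_j(a_j)$ with $\rho'\ge\rho2^{-k}$.

For complex $\beta$, the function $\mathrm{Re}(\beta E^\circ_{\bm\theta})$ is a sum of $2^k$ such products, each multiplied by $2^k|\beta|$. Nonnegative functions of $a_0$ alone are trivially realizable. Hence
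\begin{equation}\label{eq:weak}
1+F\ \text{ is realizable whenever $F$ is admissible of weight }\rho8^{-k}.
\end{equation}

\emph{Step 2: an approximate solution.} Put $\chi=1-c\mu T$ and $H_*=\chi f(u)$. By \eqref{eq:T},
\begin{equation}\label{eq:ideal}
\Mo H_*=c(u-\mu)f(u).
\end{equation}
We approximate $H_*$ by
\[
H_0=\frac{1+H_1}{Z(r)},\qquad
H_1=\sum_{l\ne0}J_l^k\,h_le^{\ii l\varphi}\big(\chi e^{\ii l\Omega u}\big)^\circ,
\]
where $J_l=(1-|l|/N)_+$ are the Fej\'er coefficients. Choose $N$ so that $\sum_l|h_l|(1-J_l^k)$ is small. Since $\|\chi-1\|_1$ is small and $|h_l|\le1$, \eqref{eq:circ} shows that $\|H_*-H_0\|_1$ is small.

We claim that $H_0+F$ is realizable for every admissible $F$ of small weight. If $h=1+8^{-k-1}\cos$, then $H_1$ has weight $8^{-k-1}(1+\text{small})$. The claim follows from \eqref{eq:weak} with $q=2$ and $\rho=1/2$.

For general $h$, take a prime $q>2N$ and a small $\nu>0$. For $l\ne0$, set
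\[
\beta_{1,l}=\frac{J_lh_l}{1-1/\Lambda}\,e^{\ii l(\varphi+\Omega c_0a_0)},\qquad \beta_{j,l}=J_l\quad(j\ge2).
\]
Each polynomial $1+\sum_{l\ne0}\beta_{j,l}e^{\ii lt}$ is nonnegative. Indeed, it is either the Fej\'er kernel or a shift of its convolution with $(h-1/\Lambda)/(1-1/\Lambda)\ge0$. In particular, $|\beta_{j,l}|\le1$. Regard $\chi_1=\chi$ as a function of $a_1$ for fixed $a_0$, put $\chi_j=1$ for $j\ge2$, and define
\[
G_{j,z}(a)=\chi_j(a)\sum_{l\ne0}\beta_{j,l}e^{\ii l(\Omega ca-2\pi z/q)} .
\]
Then $G_{j,z}\ge-1-\text{small}$. Its Gaussian mean $\bar G_{j,z}$ is small, being at most $2\sum_{l\ne0}e^{-(|l|\Omega c-1)^2/2}$ in absolute value. Thus, for a small $\varepsilon_0>0$,
\[
\phi(a)\big[1+(1-\varepsilon_0)(G_{j,z}(a)-\bar G_{j,z})\big]
\]
is a probability density. Draw $a_0$ from $\phi$, and draw each $a_{j,t}$ from this density with $z=z_{j,t}$. By \eqref{eq:char} and $q>2N$, this realizes $1+\Gamma H_1$, where $\Gamma=\rho(1-\varepsilon_0)^k/(1-1/\Lambda)$. Now $1-1/\Gamma\ge1/(2\Lambda)$, and
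\[
Z(r)(H_0+F)=\Gamma^{-1}(1+\Gamma H_1)+\big(1-\Gamma^{-1}+Z(r)F\big).
\]
The last term is realizable by \eqref{eq:weak}. This proves the claim.

\emph{Step 3: exact correction.} The function $R=\Mo(H_*-H_0)$ has small norm. It has mean zero, by \eqref{eq:ideal}, the definition of $\mu$, and the admissibility of $H_0$. Lemma~\ref{lem:inv} gives an admissible $F$ of small weight with $\Mo(H_0+F)=\Mo H_*$.

Let $\tilde H$ be the average of $H_0+F$ over all permutations of $a_1,\dots,a_k$. It is realizable. Since $f\ge1/(2\Lambda)$, we have $|\tilde H/f-1|\le\eta$ for a small $\eta$ that does not depend on $r$; we may also take $\eta\ge\sup_r|\mu|$. The function $H=(1-\eta)\tilde H$ satisfies
\begin{equation}\label{eq:H}
1-2\eta\le H/f(u)\le1,\qquad
\E[a_jH\mid u]=(1-\eta)c(u-\mu)f(u)\quad(j\ge1).
\end{equation}

With probability $\E H\le1$, declare the row active, realize $H$, and output $\zeta=\sqrt v(c_0a_0-\mu)$. Otherwise, draw $u$ from the density proportional to $\phi(u)(f(u)-\E[H\mid u])$, and output $\zeta=\sqrt v(u-\mu)$ with the zero array. In both cases $w=\sqrt v(u-\mu)$, and the total density of $u$ is $\phi f$. This proves (a). Part (b) follows from realizability, and (c) follows from \eqref{eq:H}.
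\end{proof}

\subsection{Hiding the Relevant Columns}

\begin{lemma}\label{lem:hide}
Let $\bb B\in\R^{K\times k}$ have independent centered rows. Suppose that the law of row $i$ is the sum of an atom of mass $p_i$ at $\bb t_i$ and a measure with density $\ell_i$ with respect to $\N(\bb 0,\bb I_k)$. Put
\[
\vartheta_i=\|\ell_i-1\|^2+p_ie^{\|\bb t_i\|^2/2}.
\]
Let $\bb U$ be a uniform $d'\times k$ orthonormal frame and let $\bb G$ be a standard Gaussian $K\times d'$ matrix, with $\bb B,\bb U,\bb G$ independent. Set
\[
\bb Y=\bb B\bb U^T+\bb G(\bb I-\bb U\bb U^T).
\]
If $\sum_i\vartheta_i\le\vartheta d'$ with $\vartheta\le1/A_k$, then the following hold uniformly as $d'\to\infty$.

(a) The law of $\bb Y$ is within $A_k\sqrt\vartheta+o(1)$ of the standard Gaussian law in total variation.

(b) For every measurable $\bb f$ with $\|\bb f\|\le1$, we have $\E\|\bb U^T\bb f(\bb Y)\|^2=o(1)$.
\end{lemma}

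\begin{proof}
Let $\mathcal F$ be the event that at most $d'/8$ rows use their atoms. Since $\sum_ip_i\le\vartheta d'$, it has probability $1-o(1)$. Let $\bb U'$ be an independent copy of $\bb U$, and put $\bb R=\bb U^T\bb U'$. The density of $\bb R$ is proportional to $\det(\bb I-\bb R^T\bb R)^{(d'-2k-1)/2}$ on $\|\bb R\|<1$, with normalizing factor $(1+o(1))(d'/2\pi)^{k^2/2}$ \cite{meckes}.

Let $\mathsf k_{\bb R}(\bb b,\bb b')$ be the Mehler kernel. This is the joint density of two standard Gaussian vectors with cross-covariance $\bb R$, relative to the independent law. Define
\[
\mathcal K(\bb R)=\E\Big[\prod_i\mathsf k_{\bb R}(\bb b_i,\bb b_i');\ \mathcal F\cap\mathcal F'\Big],
\]
where $\bb b_i$ are the rows of $\bb B$ and primes denote an independent copy.

Consider the two measures $\PP(\bb Y\in\cdot\,,\mathcal F)$ and $\E[\bb U\bb U^T;\bb Y\in\cdot\,,\mathcal F]$. Their densities $L$ and $\bb L$ with respect to the standard Gaussian law satisfy
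\begin{equation}\label{eq:second}
\|L\|^2\le\sup_{t<1}\E\,\mathcal K(t\bb R),\qquad
\big\|\,\|\bb L\|_F\big\|^2\le\sup_{t<1}\E\big[\|\bb R\|_F^2\,\mathcal K(t\bb R)\big],
\end{equation}
where $t\in(0,1)$. Indeed, replace $\bb Y$ by $\sqrt t\,\bb Y$ plus independent $\N(0,1-t)$ entries. Expanding the squares then gives the two expectations exactly. Once these are bounded, weak compactness in $L^2$ gives both the existence of the densities and \eqref{eq:second}. The bounds on $\mathcal K(\bb R)$ below hold unchanged for $\mathcal K(t\bb R)$.

Suppose that $\|\bb R\|\le1/2$. Drop the restriction to $\mathcal F\cap\mathcal F'$, and expand each factor in Hermite polynomials. The degree-one term vanishes because the rows are centered. In degree $j$, the Mehler operator has norm at most $\|\bb R\|^j$. If $\mathsf h_j(\bb t)$ is the vector of orthonormal Hermite polynomials of degree $j$, Mehler's formula gives
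\[
\sum_{j\ge0}2^{-j}\|\mathsf h_j(\bb t)\|^2=(4/3)^{k/2}e^{\|\bb t\|^2/3}.
\]
Thus $\E\,\mathsf k_{\bb R}(\bb b_i,\bb b_i')\le1+A_k\|\bb R\|^2\vartheta_i$, and
\begin{equation}\label{eq:near}
\mathcal K(\bb R)\le\exp(A_k\vartheta d'\|\bb R\|_F^2).
\end{equation}

Now suppose that $\|\bb R\|>1/2$. A row in which neither copy uses its atom contributes at most $\|\ell_i\|^2\le1+\|\ell_i-1\|^2$. For the other rows, use
\[
\mathsf k_{\bb R}(\bb b,\bb b')\le\det(\bb I-\bb R^T\bb R)^{-1/2}e^{\min\{\|\bb b\|^2,\|\bb b'\|^2\}/2}.
\]
On $\mathcal F\cap\mathcal F'$ there are at most $d'/4$ such rows. Extracting their determinant factors and then summing over all patterns of atoms gives
\[
\mathcal K(\bb R)\le\det(\bb I-\bb R^T\bb R)^{-d'/8}e^{2\vartheta d'}.
\]
The determinant is at most $3/4$ in this region. Its contribution to \eqref{eq:second} is therefore at most a polynomial in $d'$ times $(3/4)^{d'/4}e^{2\vartheta d'}$, which decays exponentially.

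Finally, integrate \eqref{eq:near} using $\det(\bb I-\bb R^T\bb R)\le e^{-\|\bb R\|_F^2}$. The first expression in \eqref{eq:second} is at most $(1-2A_k\vartheta)^{-k^2/2}+o(1)$, and the second is $O(1/d')$. Since $L$ has mean $1-o(1)$, the Cauchy--Schwarz inequality proves (a). Part (b) follows from $\bb f^T\bb L\bb f\le\|\bb L\|_F$ and $\PP(\mathcal F^c)=o(1)$.
\end{proof}

\subsection{Analysis of Algorithm 1}

\emph{The estimator finds the residual.} Under $\PP$, Lemma~\ref{lem:plant}(b) and \eqref{eq:mom} give $\|\bb w\|^2/K\to\amp$ in probability. With $\bb m=\psi(\bb g)$, an error of at most $\amp-\kappa$ therefore implies, outside an event of probability $o(1)$,
\[
2\bb w^T(\hat{\bb x}-\bb m)\ge\|\hat{\bb x}-\bb m\|^2+\kappa K/2 .
\]
It follows that
\begin{equation}\label{eq:succ}
\bb e^T\bb w\ge\sqrt{\kappa K/2}.
\end{equation}
Let $\mathsf s(\bb g,\bb w)$ be the probability of \eqref{eq:succ} when $V\sim\mathcal U_{\bb g,\bb w}$ and Steps 4 and 5 are run. By Lemma~\ref{lem:plant}(a), $\E_\PP\mathsf s\ge3\varepsilon/4$ for large $K$ in the given sequence. Hence $\PP(\mathsf s\ge\varepsilon/2)\ge\varepsilon/4$, and Lemma~\ref{lem:plant}(b) gives
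\begin{equation}\label{eq:good}
\liminf\ \QQ\big(\mathsf s(\bb g,\tilde{\bb w})\ge\varepsilon/2\big)>0 .
\end{equation}

\emph{The irrelevant columns have no effect.} Let $\bb A_s$ consist of the $k$ relevant columns of $\bb A$, and put $\bb w=\bm\zeta+c\sqrt v\,\bb A_s\bb 1$. By Lemma~\ref{lem:row}(a), the pair $(\bb g,\bb w)$ in the algorithm has law $\QQ$. Step 1 aborts with probability $o(1)$.

Condition on $\bb r$, the flags, $\bm\zeta$ and $\bb A_s$. The other $k(n-1)$ columns of $\bb A$ are standard Gaussian on the active rows and zero elsewhere. The columns deleted in Step 2 have exactly this law, and they are independent of $\bb G'$. We may therefore analyze Step 3 as if it used the span of $[\bm\zeta,\bb A_s,\bb G]$.

\emph{The relevant columns are hidden.} Now condition only on $(\bb g,\bb w)$, and define
\begin{equation}\label{eq:B}
\bb B=\Big(\bb A_s-\frac{(1-\eta)c}{\sqrt v}\,\bb w\bb 1^T\Big)\bm\Sigma^{-1/2}.
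\end{equation}
By Lemma~\ref{lem:row}(c), its rows are independent and centered. Put $\bar u_i=w_i/\sqrt v$. Since $\|c\bm\Sigma^{-1/2}\bb 1\|=1/2$, row $i$ has an atom of mass $p_i\le2\eta$ at a point of norm at most $|\bar u_i|/2$. The rest of its law is bounded above by $\N(\bm\theta_i,\bb I)$, where $\|\bm\theta_i\|\le\eta(1+|\bar u_i|)/2$. Thus
\[
\vartheta_i\le e^{\|\bm\theta_i\|^2}-1+2p_i+p_ie^{\bar u_i^2/8}\le A\eta\,e^{\bar u_i^2/8}.
\]
By \eqref{eq:tail} and the law of large numbers, w.h.p.\ Lemma~\ref{lem:hide} applies with $d'=d-1$ and a small $\vartheta$.

We can couple the matrices so that $[\bm\zeta,\bb A_s,\bb G]$ and $[\bb w,\bb Y]$ have the same span. If $\bb Y$ were standard Gaussian, the projection of this span onto $\bb g^\perp$ would have law $\mathcal U_{\bb g,\tilde{\bb w}}$. Lemma~\ref{lem:hide}(a) therefore places the conditional law of $V$ within $\varepsilon/4$ of that law. Together with \eqref{eq:good}, this shows that $\bb e^T\tilde{\bb w}\ge\sqrt{\kappa K/2}$ with probability bounded away from zero.

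\emph{Recovering the secret.} By \eqref{eq:mom}, $\|\bb w-\tilde{\bb w}\|$ is bounded in probability. Both $\bb Y$ and $\bb A$ have norm $O(\sqrt K)$ w.h.p. Given $(\bb g,\bb w)$, the vector $\bb e$ is a function of $\bb Y$ and independent randomness. Since $\bb B=\bb Y\bb U$, Lemma~\ref{lem:hide}(b) gives $\|\bb B^T\bb e\|/\sqrt K\to0$ in probability.

By \eqref{eq:B}, with probability bounded away from zero, every relevant column thus has inner product with $\bb e$ at least
\[
(1-\eta-o(1))\,c\sqrt{\kappa K/(2v)}\ \ge\ \tfrac c2\sqrt{\kappa K}.
\]
At most $4\|\bb A\|^2/(c^2\kappa K)=O(1)$ columns pass this threshold. Step 6 therefore outputs $s$ with probability bounded away from zero.

\emph{Running time.} It suffices to implement each row to total variation accuracy $O(K^{-2})$. Since $h$ is smooth, $O(K)$ Fourier coefficients are enough. After $j$ rounds of Lemma~\ref{lem:inv}, each term has produced $O(2^{(k+2)j})$ terms and a remainder of relative size at most $2^{-(k+2)j}$. Thus $O(K^3)$ terms per coefficient give accuracy $K^{-3}$. The remaining operations are one-dimensional integration, sampling from explicit one-dimensional densities, and linear algebra to the precision read by the estimator. Their cost is $O(K^{AC})$, with an exponent independent of $k$. This completes the proof of Theorem~\ref{th1}. \hfill$\square$

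\section{Results for Specific Distributions}\label{sec:scen}

We now compare hard and attainable levels in four scenarios. Throughout, $k=k(C)$ is supplied by Assumption~\ref{A2} or \ref{A3} for the exponent $AC$ of Theorem~\ref{th1}. As a benchmark, the estimator $\bb W^\dagger\bb y$ has limiting mean error $\delta\E x^2+\sigma^2\alpha/\delta$, and the LMMSE estimator does at least as well. In Scenarios (a)--(c), this benchmark can be made arbitrarily close to $\delta$ in ratio.

\subsubsection{Scenario (a): a cosine density}
This scenario needs only the binary assumption.

\begin{corollary}\label{cor:cos}
Suppose that Assumption~\ref{A2} holds, and fix $C$ and $\varepsilon\in(0,1)$. Let
\[
p(x)\propto\phi(x)\big(1+8^{-k-1}\cos(x/\delta)\big).
\]
For all sufficiently small $\delta$, the level $(1-\varepsilon)\delta$ is $(C,\varepsilon)$-hard for every $\sigma\ge0$, while $\varepsilon\delta$ is attainable for all sufficiently small $\sigma$.
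\end{corollary}

\begin{proof}
Condition \eqref{eq:omega} holds with $\omega=1/\delta$ and $\Lambda=1/\delta$ when $\delta$ is close to zero. Hardness follows from Theorem~\ref{th1}, applied with $\varepsilon/2$, since noise can be added to a noiseless instance.

For attainability, put $\theta=8^{-k-1}$ and $F(\bb z)=K^{-1}\sum_i\cos(\omega z_i)$. The function $F$ is $\omega/\sqrt K$-Lipschitz, and $\E\cos(\omega x)\to\theta/2$ as $\delta\to0$. Let $\bb x^+=\bb x+\bb W^\dagger\bb n$. If $\sigma$ is small enough, then $\|\bb x^+-\bb x\|\le\theta\sqrt K/(16\omega)$ w.h.p. Output any $\bb z$ such that
\[
\bb W\bb z=\bb y,\qquad\|\bb z\|\le2\sqrt K,\qquad F(\bb z)\ge\theta/4 .
\]
The vector $\bb x^+$ qualifies w.h.p.

Represent $\ker\bb W$ as the span of a standard Gaussian $K\times d$ matrix $\bb G$ independent of $\bb x$. Its singular values lie in $[\sqrt K/2,2\sqrt K]$ w.h.p. Then $\bb z=\bb x^++\bb G\bm\xi$ with $\|\bm\xi\|\le8$. This ball has a net of mesh $\theta/(32\omega)$ with at most $(A\omega/\theta)^d$ points. The net point $\bm\xi'$ nearest to $\bm\xi$ satisfies $F(\bb x+\bb G\bm\xi')\ge\theta/8$.

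Define $t$ by $e^{-t^2/2}=\theta/16$. For a fixed $\bm\xi'$ with $\|\bm\xi'\|\ge t/\omega$, the mean of $F(\bb x+\bb G\bm\xi')$ is at most $\theta/16$. By Hoeffding's inequality, it reaches $\theta/8$ with probability at most $e^{-K\theta^2/512}$. Since $\delta\log(A\omega/\theta)\to0$ as $\delta\to0$, a union bound excludes all such net points. Thus $\|\bm\xi\|\le2t/\omega$, and the error is at most $25t^2\delta^2\le\varepsilon\delta$.
\end{proof}

The other scenarios use a counting bound.

\begin{lemma}\label{lem:count}
Suppose that $x\sim P_X$ can be coupled with a discrete variable $x'$ of entropy $\mathsf H$ so that $\E(x-x')^2\le\sigma^2$. The level $\mathcal E$ is attainable if
\[
\mathsf H+1<\frac\alpha2\log\frac{\mathcal E}{9\sigma^2}.
\]
\end{lemma}

\begin{proof}
The vector $\bb x'$ lies w.h.p.\ in a fixed typical set of size at most $e^{K(\mathsf H+1)}$, and $\|\bb y-\bb W\bb x'\|^2\le3\sigma^2M$ w.h.p. Minimize $\|\bb y-\bb W\bb z\|$ over this set. Given $\bb x$, if $\|\bb z-\bb x\|^2>\mathcal EK$, the entries of $\bb y-\bb W\bb z$ are i.i.d.\ centered Gaussians of variance at least $\mathcal E$. The squared residual is then at most $3\sigma^2M$ with probability at most $(3e\sigma^2/\mathcal E)^{M/2}$. A union bound finishes the proof.
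\end{proof}

\subsubsection{Scenario (b): a discrete--continuous mixture}
Let $\mathcal D_\Delta$ be the Maxwell--Boltzmann law on $\Delta\Z$, with weights proportional to $e^{-x^2/2}$. Put $P_{\Delta,\gamma}=(1-\gamma)\mathcal D_\Delta+\gamma\N(0,1)$.

\begin{corollary}\label{cor:mix}
Suppose that Assumption~\ref{A3} holds. Let $P_X=P_{\Delta,\gamma}$, where $\gamma,\varepsilon\in(0,1)$ and
\begin{equation}\label{eq:Delta}
\Delta^{-2}\ge\frac{L_k}\delta\log\max\Big\{\frac1\alpha,\frac1\delta,\frac4\varepsilon,\frac2\gamma\Big\}.
\end{equation}
Then $(1-\varepsilon)\delta$ is $(C,\varepsilon)$-hard for every $\sigma>0$. If $\gamma<\alpha$, every positive level is attainable once $\sigma$ is small enough.
\end{corollary}

\begin{proof}
Let $x_0\sim P_{\Delta,\gamma}$ and $0<\beta\le1$, and put $x=(x_0+\beta G)/\sqrt{1+\beta^2}$. Completing the square shows that $x$ has density
\[
\phi(x)\big[(1-\gamma)h^{(b)}(\omega x)/Z+\gamma\big],
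\]
where
\[
\omega=\frac{2\pi}{\Delta\sqrt{1+\beta^2}},\qquad b=\omega\beta,\qquad
h^{(b)}(t)=\sum_le^{-l^2b^2/2}e^{\ii lt}.
\]
Here $h^{(b)}$ is a positive periodized Gaussian, and $Z=\int\phi(x)h^{(b)}(\omega x)\,dx\in[1/2,2]$. After normalization to average one, the bracket is at least $\gamma/2$. By \eqref{eq:Delta}, Theorem~\ref{th1} applies to $x$ with $\varepsilon/4$, for every $\beta$.

Take $\beta\le\sigma/3$. Given a noiseless observation $\bb W\bb x$, multiply it by $\sqrt{1+\beta^2}$ and add noise with law $\N(\bb 0,\sigma^2\bb I-\beta^2\bb W\bb W^T)$. This is possible w.h.p., and it produces an instance of \eqref{eq:model} with signal $\bb x_0$. Moreover, $\|\bb x-\bb x_0\|^2\le A\beta^2K$ w.h.p. For $\beta$ close to zero, an error of at most $(1-\varepsilon)\delta$ for $\bb x_0$ thus gives an error of at most $(1-\varepsilon/2)\delta<\amp$ for $\bb x$. This proves hardness.

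For attainability, round the Gaussian component to $\sigma\Z$. The resulting entropy is at most $\gamma\log(1/\sigma)$ plus a constant independent of $\sigma$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsubsection{Scenario (c): a shaped constellation}
When $\alpha>1/2$, the continuous component can be removed.

\begin{corollary}
Suppose that Assumption~\ref{A3} holds. For every $\alpha\in(1/2,1)$, $C$ and $\varepsilon\in(0,1)$, there are arbitrarily small constants $\Delta,\sigma>0$ such that, for $P_X=\mathcal D_\Delta$, the level $\varepsilon\delta$ is attainable and $(1-\varepsilon)\delta$ is $(C,\varepsilon)$-hard.
\end{corollary}

\begin{proof}
Repeat the preceding proof with $\gamma=0$. For $b\le1$ we have $\min h^{(b)}\ge e^{-5/b^2}$. Choose
\[
\Lambda=e^{5/b^2},\qquad\omega=\frac{\sqrt{5L_k/\delta}}b,\qquad\beta=\frac b\omega,\qquad\sigma=3\beta .
\]
These choices determine $\Delta$, and they satisfy \eqref{eq:omega} when $b$ is close to zero. This gives hardness. Up to terms that stay bounded as $b\to0$, the entropy of $\mathcal D_\Delta$ is $\log(1/b)$, while $\alpha\log(1/\sigma)$ is $2\alpha\log(1/b)$. Since $2\alpha>1$, Lemma~\ref{lem:count} gives attainability.
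\end{proof}

\subsubsection{Scenario (d): one distribution for all exponents}
The lower bound in Scenario (b) holds at every positive noise level. This allows us to superpose infinitely many scales.

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $\gamma_j=\alpha_02^{-j-1}$ for $j\ge1$, and choose $\Delta_j$ so that $\Delta_j^{-2}\ge j\log(2/\gamma_j)$ and the variance of $P_{\Delta_j,\gamma_j}$ is at most $2$. Let $P_X$ be the law of
\[
x=\sum_{j\ge1}\epsilon_jx_j,
\]
where the $x_j\sim P_{\Delta_j,\gamma_j}$ are independent, $\epsilon_1=1$, and $0<\epsilon_{j+1}\le\epsilon_j/2$ is chosen below.

Let $x^{(j)}$ be the sum of the first $j$ terms if none of them uses its Gaussian component. Otherwise, let $x^{(j)}$ be that sum rounded to $\epsilon_{j+1}\Z$. Then $\E(x-x^{(j)})^2\le9\epsilon_{j+1}^2$. Since $\sum_j\gamma_j=\alpha_0/2$, the entropy $\mathsf H_j$ of $x^{(j)}$ is at most $\frac{\alpha_0}2\log(1/\epsilon_{j+1})$ plus a constant determined by the first $j$ scales. Choose $\epsilon_{j+1}$ so that
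\[
\mathsf H_j+1\le\alpha_0\log(1/\epsilon_{j+1}).
\]
For $\alpha>\alpha_0$ and any $\mathcal E>0$, Lemma~\ref{lem:count} applies with $\sigma=3\epsilon_{j+1}$ when $j$ is large. Lower noise levels reduce to this one by adding noise. This proves the first assertion.

For the second, fix $\alpha$, $C$ and $\varepsilon\le1/2$. Condition \eqref{eq:Delta} holds for $(\Delta_j,\gamma_j)$ when $j$ is large; fix one such $j$. Given an instance with signal $\bb x_j$ and noise level $\sigma/\epsilon_j$, multiply the observation by $\epsilon_j$. Then sample the other scales and add their contribution. Only $O(\log K)$ scales are needed for the result to be within $o(1)$ in total variation of \eqref{eq:model} with law $P_X$ and noise level $\sigma$.

Subtracting the sampled scales from an estimate of $\bb x$ and dividing by $\epsilon_j$ gives an estimate of $\bb x_j$. By Corollary~\ref{cor:mix}, with $C$ increased by an absolute constant to cover this simulation, the level $\epsilon_j^2\delta/4$ is $(C,\varepsilon)$-hard. This level does not depend on $\sigma$.
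\end{proof}

\section{Conclusions}

Assuming that noisy sparse parities are hard to learn, linear systems with i.i.d.\ Gaussian matrices have a hard phase at a fixed signal distribution, SNR and aspect ratio. For the distributions of Theorem~\ref{th1}, AMP is optimal among algorithms with a prescribed polynomial running time, and the distribution-free LMMSE receiver is nearly optimal. Under the assumption for all prime alphabets, a single distribution separates the optimal low-noise error from that of every polynomial-time estimator. Our argument does not cover binary or Bernoulli--Gaussian signals, and it does not give an error floor that is uniform over all polynomial running times. These parts of the AMP conjecture are not settled here.

\end{document}
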